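\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sfc}{\mathsf c}
\newcommand{\sfe}{\mathsf e}
\newcommand{\sff}{\mathsf f}
\newcommand{\sfL}{\mathsf L}
\newcommand{\cE}{\mathcal E}

\title{Binary Mean Field Stochastic Games:\\ Equilibrium Cycles and Convergence under Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the population in the binary mean field game of Huang and Ma moves into its stationary equilibrium. Under their assumptions for existence and uniqueness, including positive externalities, the answer is negative in general. For every discount factor we construct a game and an open set of initial distributions from which every equilibrium oscillates forever. We also construct a single game which has an equilibrium of period six, with amplitude bounded below, for all discount factors close to one. Both examples use specially designed kernels and nonlinear costs. In the positive direction, suppose the stationary threshold is interior and the players treat a common forecast of the next mean field as permanent. Then the population approaches the stationary distribution geometrically, up to its recent forecast errors, with constants depending only on the kernel and that threshold. With $N$ players the additional expected error is $O(N^{-1/2})$, uniformly in time.
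\end{abstract}

\section{Introduction}

Large population stochastic games are often studied through their stationary equilibria \cite{AJW15,JR88,LW22}, in which each player solves a time-invariant Markov decision problem. Such an equilibrium predicts long-run behavior only if a population starting elsewhere arrives at it.

Huang and Ma \cite{HM17,HM19} introduced a game in which this issue can be examined closely. A player's risk level deteriorates at random until the player pays to reset it to zero. The running cost increases with the player's own risk and with the population average, so resets create a positive externality. For costs of product form they proved that a stationary equilibrium exists and is unique, and they determined its comparative statics. They also asked whether the players can collectively reach the stationary distribution from a general initial one \cite[Sec.~1]{HM19}. Their ergodic theorem gives convergence when everyone uses the stationary threshold from the start. That threshold, however, is generally not a best response to the transient mean field. Convergence of actual equilibria is the stated motivation for the stationary equations in \cite[Sec.~6.1]{HM17}, and it is not established in either paper.

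Convergence to stationarity is known for several classes of games satisfying the monotonicity condition of Lasry and Lions \cite{LL07}, with no discounting or little discounting \cite{CLLP12,CP19,GMS10}. Similarly, convex growth models can have complicated dynamics under heavy discounting \cite{BM86}, but have a turnpike under suitable conditions when the planner is patient \cite{S76}. Oscillating equilibria have been found in games where the players gain from aggregating or conforming \cite{C19,DST19,HS24}. Replacement echoes occur in deterministic vintage models \cite{BGL97}, whereas idiosyncratic shocks dissipate them under fixed $(S,s)$ rules \cite{CE91}. These results suggest that noise, positive externalities and a unique stationary equilibrium should together produce convergence, at least for patient players.

The first contribution of this paper is to show that they do not. For every discount factor, we construct a game satisfying the existence and uniqueness assumptions of \cite{HM19}, and an open set of initial distributions from which \emph{no} equilibrium converges (Theorem~\ref{th:all}). That game depends on the discount factor. We then construct \emph{one} game that has a cycle for all discount factors close to one (Theorem~\ref{th:patient}). Along this cycle more than four fifths of the players reset together every sixth period. In the second example we do not exclude the presence of convergent equilibria as well. Both examples are smoothed versions of explicit finite models. Their costs are nonlinear, and their kernels belong to the general class of \cite{HM19} rather than the multiplicative class of \cite{HM17}.

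The second contribution identifies behavior that does lead to the stationary distribution, in every game of this class with an interior stationary threshold. It suffices that the players are at least as strict as the stationary rule whenever the resulting mean field is above its stationary value, and at least as lax whenever it is below. Theorem~\ref{th:stab} bounds the distance to stationarity by the recent violations of this rule. It yields global geometric convergence of temporary equilibria in the sense of Hicks \cite{H39}, however strong the externality, and a uniform in time estimate for $N$ players. Related myopic processes have been shown to converge under strategic complementarities \cite{AJ13}, under Lasry--Lions monotonicity with further restrictions \cite{M20}, and in finite state games either locally or under special conditions \cite{N20}.

The proof of Theorem~\ref{th:stab} uses Siegmund duality \cite{Si76} and the link between order preservation and nonexpansiveness \cite{CT80}. The closest estimates we know concern inhibitory neuron populations: an $L^1$ bound for an age-structured equation \cite{PSR25}, and a contraction in oscillation for inverse profiles \cite{IF26}. The passage from average cost to large discount factors in Theorem~\ref{th:patient} follows an idea of Blackwell \cite{B62}.

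Section~\ref{sec:model} describes the model. Sections~\ref{sec:all} and~\ref{sec:patient} construct the cycles. Section~\ref{sec:stab} proves the convergence results, and Section~\ref{sec:con} concludes. Three technical arguments are given in the appendices.

\section{The Markov Decision Process Model}\label{sec:model}

\subsection{Dynamics and Costs}

At each date $t=0,1,\ldots$, a player with state $x\in[0,1]$ either waits or resets. After waiting, its next state has law $Q_0(\cdot|x)$. After a reset, its next state is $0$. Transitions are independent across players. If the population average is $z$, the one stage cost is
\[
R_1(x)R_2(z)+\gamma 1_{\{\mathrm{reset}\}},
\]
and costs are discounted by $\beta\in(0,1)$. Write $Q_0f(x)=\int f(y)Q_0(dy|x)$. We use the following assumptions.

\begin{itemize}
\item[(H1)] $Q_0([x,1]|x)=1$. The kernel is weakly continuous, and $Q_0f$ is strictly increasing whenever $f$ is. For $x<1$, $Q_0(\cdot|x)$ has a density which is positive on $(x,1)$. For each $\delta\in(0,1)$, $\inf_xQ_0([1-\delta,1]|x)>0$.
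\item[(H2)] $R_1\ge0$ and $R_2>0$ are continuous and strictly increasing on $[0,1]$.
\item[(H3)] $\gamma>\beta R_2(1)[Q_0R_1(0)-R_1(0)]$.
\end{itemize}

These are the conditions on the kernel and the costs in the uniqueness result of \cite{HM19}. That paper also requires the expected time for a waiting player to go from $0$ to $[\theta,1]$ to diverge as $\theta\uparrow1$. This follows from (H1) by monotone convergence, since the state stays below $1$ almost surely.

\subsection{Stationary and Dynamic Equilibria}

We use three results from \cite{HM19}, valid under (H1)--(H3).
\begin{itemize}
\item[(F1)] The best response to a constant mean field $z$ is to reset when $x\ge\theta(z)$, where $\theta(z)\in(0,1]\cup\{1^+\}$ is nonincreasing in $z$ and $1^+$ means never (Lemmas 1, 2 and Theorem 2 there).
\item[(F2)] A constant threshold in $(0,1)$ gives a uniformly ergodic state process (Lemma A.2).
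\item[(F3)] There is a unique stationary equilibrium $(\bar v,\bar z,\bar\mu,\bar\theta)$ (Corollary 1). Here $\bar v$ is the value function for $\bar z$, $\bar\theta=\theta(\bar z)$, and the limiting law $\bar\mu$ under this threshold has mean $\bar z$.
\end{itemize}
We call the game \emph{regular} if (H1)--(H3) hold and $\bar\theta\in(0,1)$.

For a sequence $z=(z_t)$ in $[0,1]$, the value functions form the unique bounded solution of
\begin{equation}\label{dp}
v_t(x)=R_1(x)R_2(z_t)+\min\{\beta Q_0v_{t+1}(x),\ \gamma+\beta v_{t+1}(0)\}.
\end{equation}
Successive approximation shows that $v_t$ is continuous and nondecreasing, and then \eqref{dp} shows that it is strictly increasing. Hence the advantage of waiting,
\begin{equation}\label{adv}
A_t(x)=\gamma+\beta v_{t+1}(0)-\beta Q_0v_{t+1}(x),
\end{equation}
is continuous and strictly decreasing. A best response waits where $A_t>0$ and resets where $A_t<0$. It may randomize at a zero of $A_t$.

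For a law $\mu$ on $[0,1]$, let $H_\mu(x)=\mu((x,\infty))$, $x\in\mathbb R$. Suppose the fraction $b\in[0,1]$ with the highest states resets. The waiting players then form a measure $\mu^b$ with tail $(H_\mu-b)^+$, and the next law is
\[
\Phi(\mu,b)=\mu^bQ_0+b\,\delta_0 .
\]
An \emph{equilibrium} from $\mu_0$ is a sequence $(\mu_t)$ such that, with $z_t=\int x\,\mu_t(dx)$,
\[
\mu_{t+1}=\Phi(\mu_t,b_t),\qquad \mu_t(A_t<0)\le b_t\le\mu_t(A_t\le0),\qquad t\ge0 .
\]
We compare laws in the Kuiper distance
\[
d(\mu,\nu)=\sup_{I\ \mathrm{interval}}|\mu(I)-\nu(I)|=\osc(H_\mu-H_\nu),
\]
where $\osc f=\sup f-\inf f$. It dominates both $\sup|H_\mu-H_\nu|$ and the difference of the means.

\subsection{Games Obtained from Finite Models}\label{sec:finite}

Congruences of dates are taken modulo $6$, and the residue of a date is called its phase. A \emph{finite model} has states $0<1<\cdots<m$ and the following data:
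\begin{itemize}
\item a transition matrix $P$ for waiting, with stochastically nondecreasing rows, $P(m,m)=1$, and $P(i,j)=0$ for $j\le i<m$;
\item a nondecreasing cost $r\ge0$ and an effort cost $\gamma>0$;
\item a nondecreasing risk level $g$, with $g(0)=0$ and $g(m)\le1/2$;
\item a continuous nondecreasing function $\rho:[0,1]\to[1,2]$.
\end{itemize}
Its running cost in state $i$ is $r(i)\rho(z)$.

A \emph{schedule} is a $6$-periodic sequence $(W_t)$ of initial segments of the state set, with $0\in W_t$ and $m\notin W_t$. It prescribes waiting in $W_t$ at date $t$ and resetting elsewhere. Let $P_t$ be the resulting transition matrix. The schedule is \emph{mixing} if some pair (phase, state) can be reached from every pair, and its possible return times have greatest common divisor $6$. By the convergence theorem for finite Markov chains, there are then $L_0$ and $\lambda\in(0,1)$ with
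\begin{equation}\label{mix}
|nP_s\cdots P_{t-1}|_1\le L_0\lambda^{t-s}|n|_1,\qquad
\osc(P_s\cdots P_{t-1}e)\le L_0\lambda^{t-s}\osc e,
\end{equation}
for all row vectors $n$ with zero sum and all column vectors $e$. In particular there is a unique $6$-periodic family of laws with $\nu_{t+1}=\nu_tP_t$. Put $\zeta_t=\sum_ig(i)\nu_t(i)$. In both of our examples,
\begin{equation}\label{nu}
\nu_0(0)>0,\qquad \nu_t(m)=0\quad\hbox{for all }t .
\end{equation}

For small $\epsilon>0$ we turn a finite model into a game $\Gamma_\epsilon$ on $[0,1]$. Put $x_i=g(i)+2i\epsilon$, and define the disjoint \emph{cells}
\[
C_i=[x_i,x_i+\epsilon]\quad(i<m),\qquad C_m=[x_m,1].
\]
Let $U(J)$ be the uniform law on $J$, with $U([1,1])=\delta_1$. Set $K(\cdot|x)=\sum_jP(i,j)U(C_j)$ for $x\in C_i$, $i<m$, and $K(\cdot|x)=U([x,1])$ for $x\in C_m$. Set $\tilde r=r(i)$ on $C_i$. Extend $K$ and $\tilde r$ linearly across the gaps between cells, and define
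\[
Q_0(\cdot|x)=(1-\epsilon)K(\cdot|x)+\epsilon U([x,1]),\qquad
R_1(x)=\tilde r(x)+\epsilon x,\qquad R_2(z)=\rho(z)+\epsilon z .
\]
The kernel $K$ is weakly continuous and stochastically nondecreasing. It is carried by the part of the cells lying in $[x,1]$, and it has a density for $x<1$. The uniform term supplies the strict monotonicity and the positivity required in (H1). Thus $\Gamma_\epsilon$ satisfies (H1)--(H2).

A policy in $\Gamma_\epsilon$ \emph{follows} the schedule at date $t$ if it waits on the cells $C_i$, $i\in W_t$, and resets on the other cells. A sequence $z$ \emph{enforces} the schedule at date $t$ if $A_t>0$ on the former cells and $A_t<0$ on the latter. Finally, let
\[
D_t(\mu)=\sum_i|\mu(C_i)-\nu_t(i)| .
\]
Appendix A shows that a population following the schedule stays close to $(\nu_t)$, and that an enforced schedule produces equilibria.

\section{Nonconvergence at Every Discount Factor}\label{sec:all}

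Fix $\beta\in(0,1)$. Let $T\ge18$ be a multiple of $6$, to be chosen in Lemma~\ref{lem:adv}.

\subsection{The Population Cycle}

The states, in increasing order, are
\[
0,\ 1,\ \ldots,\ T-2,\ \sfL,\ \sfc_1,\ldots,\sfc_4,\ \sfe_1,\ldots,\sfe_4,\ \sff .
\]
A waiting player moves from $i$ to $i+1$ if $i<T-2$. From $T-2$ it moves to $\sfL,\sfc_1,\sfc_2$ with probabilities $\frac12,\frac1{10},\frac25$. From $\sfL$ it moves to $\sfc_3,\sfc_4$ with probabilities $\frac23,\frac13$. Finally, $\sfc_j\to\sfe_j\to\sff\to\sff$. The supports of the rows are ordered, so the rows are stochastically nondecreasing.

The schedule always waits in the states up to $\sfL$ and resets in the states from $\sfe_1$ on. At date $t-1$ it waits in $\sfc_j$ exactly when $j\le k_t$, where $k_t$ is given in the following table.
\[
\begin{array}{c|cccccc}
t&0&1&2&3&4&5\\\hline
k_t&4&1&4&4&0&3\\
n_t&10&20&2&11&24&4\\
w_t&7&2&11&13/2&0&10\\
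w'_t&2&0&10&1&0&8\\
10M\zeta_t&182&196&214&201&184&184
\end{array}
\]

This schedule is mixing. Every state leads to $0$. The phases of successive visits to $0$ can move along $5\to0\to1\to3\to4$ and $2\to3$. From state $0$ at phase $4$, a return takes $T$ steps directly, or $4T+6$ steps along $4\to0\to1\to3\to4$.

To verify the table, place mass $n_t$ in state $0$ at each date $t$. The masses in $\sfc_1,\ldots,\sfc_4$ at date $t-1$ are then
\[
n_t/10,\qquad 2n_t/5,\qquad n_{t-1}/3,\qquad n_{t-1}/6 .
\]
The sum of the first $k_t$ of these numbers is $w_t$, the mass in $\sfe_1,\ldots,\sfe_4$ at date $t$. The part of it in $\sfe_3,\sfe_4$ is $w_t'$. All six balance equations
\[
n_t=\tfrac12(n_t+n_{t-1})-w_t+w_{t-1}
\]
hold. So these masses equal $M\nu_t$, where $M$ is their total, and \eqref{nu} holds.

Let $g=0$ below state $T-3$, $g=2/5$ from $T-3$ through $\sfe_2$, and $g=1/2$ from $\sfe_3$ on. Then
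\[
10M\zeta_t=4\big(n_{t+3}+n_{t+2}+n_{t+1}+\tfrac12n_t+w_t\big)+w'_t,
\]
which is the last row of the table. Its key feature is that the mean field is strictly smallest at phase $0$, even though everyone in the states $\sfc_j$ waited at the preceding date. Put
\[
z_-=\frac{182.5}{10M},\qquad z_+=\frac{183.5}{10M}.
\]
Let $\rho=1$ on $[0,z_-]$ and $\rho=2$ on $[z_+,1]$, with $\rho$ affine in between.

\subsection{Best Response}

Let $(\alpha_1,\ldots,\alpha_5)=(2,8,0,0,6)$, so that $\alpha_a=2(4-k_{6-a})$ and $\sum_a\alpha_a=16$. Put $r(i)=\sum_{a=1}^i\beta^{-a}\alpha_a$ for $0\le i\le5$, and keep $r=r(5)$ through $\sfc_4$. With $V=r(5)+400$, let
\[
r(\sfe_j)=V+j,\qquad r(\sff)=3V,\qquad \gamma=\frac{\beta(2V-23)}{1-\beta}.
\]
These numbers do not depend on $T$. For a sequence $z$, write $y_t=2-\rho(z_t)\in[0,1]$.

\begin{lemma}\label{lem:adv}
If $T$ is large and then $\epsilon$ is small, the following hold in $\Gamma_\epsilon$ for every sequence $z$ and every $t\ge1$.

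i) $A_{t-1}>0$ on the cells up to $\sfL$, and $A_{t-1}<0$ on the cells from $\sfe_1$ on.

ii) On the cell of $\sfc_j$,
\begin{equation}\label{choice}
\Big|\frac{A_{t-1}}{\beta}-\Big(9-2j+(V+j)y_t-\sum_{a=1}^5\alpha_ay_{t+a}\Big)\Big|\le\frac14 .
\end{equation}

iii) If $y_s=1_{\{s\equiv0\}}$ for $t\le s\le t+5$, then $z$ enforces the schedule at date $t-1$.
\end{lemma}

\begin{proof}
First consider the finite model with running cost $p_tr(i)$, where $p_t=2-y_t$. Define $v_t$ and $A_t$ as in \eqref{dp}--\eqref{adv}, with $P$ in place of $Q_0$. Put $u_t=v_t(0)$ and $\Lambda_t=2V-23+u_t-\beta u_{t+1}$. Since $v_t=p_tr+\gamma+\beta u_{t+1}-A_t^+$,
\begin{equation}\label{rec}
A_{t-1}/\beta=\Lambda_t-p_tPr+PA_t^+ .
\end{equation}
The function $v_{t+1}$ is nondecreasing, so $u_t\ge\beta u_{t+1}$. Hence $A_{t-1}(i)/\beta\ge2V-23-2r(5)>1$ for $i\le\sfL$.

A player starting at $0$ therefore waits through state $T-2$. As $0\le v_t\le6V/(1-\beta)$,
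\[
u_t=\sum_{a=0}^{T-2}\beta^ar(a)p_{t+a}+O(\beta^T),\qquad
u_t-\beta u_{t+1}=\sum_{a=1}^5\alpha_ap_{t+a}+O(\beta^T),
\]
with constants independent of $T$, $t$ and $z$. Fix $T$ so large that
\[
\Big|\Lambda_t-\Big(2V+9-\sum_a\alpha_ay_{t+a}\Big)\Big|\le\frac18 .
\]
For $i\ge\sfe_1$, \eqref{rec} gives $A_{t-1}(i)/\beta\le10-V+A_t^+(\sff)$. Taking $i=\sff$ shows that $\sup_tA_t^+(\sff)\le\beta\sup_tA_t^+(\sff)$, so this supremum is zero. Thus $A_{t-1}(i)/\beta<-1$ for $i\ge\sfe_1$. Now \eqref{rec} at $\sfc_j$ gives \eqref{choice} with $1/8$ in place of $1/4$.

In $\Gamma_\epsilon$, a player in $C_i$ has the costs and cell transition probabilities of state $i$, up to $O(\epsilon)$. Since $\beta<1$ is fixed, the values on $C_i$ differ from $v_t(i)$ by $O(\epsilon)$, uniformly in $t$ and $z$. This proves i) and ii).

Under the hypothesis of iii), $\sum_a\alpha_ay_{t+a}=2(4-k_t)$. The inner expression in \eqref{choice} becomes $1+2(k_t-j)+(V+j)y_t$. It is at least $1$ if $j\le k_t$. If $j>k_t$, then $t\not\equiv0$, so $y_t=0$ and the expression is at most $-1$.
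\end{proof}

\subsection{All Nearby Equilibria Oscillate}

A population near the cycle might still leave it because the players expect a different future. The next lemma excludes this.

\begin{lemma}\label{lem:force}
There is $\delta_1>0$ such that, for all small $\epsilon$, any equilibrium of $\Gamma_\epsilon$ with $D_s(\mu_s)\le\delta_1$ follows the schedule at date $s$.
\end{lemma}

\begin{proof}
Consider the dates $s\le t\le s+11$. Discard the players who lie outside the cells at date $s$, or who use the uniform term of $Q_0$ during this window. Their mass is $O(\delta_1+\epsilon)$. Players who reset at date $s$ or later cannot reach state $T-3$ within the window. By Lemma~\ref{lem:adv}-i), the masses of the cells from $T-3$ through $\sfc_4$ are therefore $\nu_t(i)+O(\delta_1+\epsilon)$, whatever choices are made at the states $\sfc_j$. Up to the same error, the cell of $\sff$ is empty, and for $t>s$ the mass at $\sfe_j$ is the mass that waited at $\sfc_j$ at date $t-1$.

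For small $\delta_1$ and $\epsilon$, we obtain two statements for $s<t\le s+11$.
\begin{itemize}
\item[a)] If $t\equiv0$, then $z_t\le\zeta_t+O(\delta_1+\epsilon)$, because $k_0=4$ is the largest possible amount of waiting. So $y_t=1$.
\item[b)] If $t\not\equiv0$ and everyone in the cells of $\sfc_j$, $j\le k_t$, waits at date $t-1$, then $z_t\ge\zeta_t-O(\delta_1+\epsilon)$. So $y_t=0$.
\end{itemize}

Let $Y_t=\sum_{a:\,t+a\not\equiv0}\alpha_ay_{t+a}$, so that $\sum_a\alpha_ay_{t+a}\le2(4-k_t)+Y_t$. Suppose $s<t\le s+11$, $t\not\equiv0$ and $y_t>0$. By b), $A_{t-1}\le0$ somewhere in the cell of some $\sfc_j$ with $j\le k_t$. Then \eqref{choice} gives
\begin{equation}\label{boot}
Vy_t\le Y_t-\tfrac34 .
\end{equation}
Since $Y_t\le16$, we have $y_t\le16/V$ for all $t\not\equiv0$ with $s<t\le s+11$. For $s<t\le s+6$ this improves the bound to $Y_t\le256/V<3/4$, which is incompatible with \eqref{boot}. Together with a), this shows that $y_t=1_{\{t\equiv0\}}$ for $s<t\le s+6$. Lemma~\ref{lem:adv}-iii) completes the proof.
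\end{proof}

\begin{theorem}\label{th:all}
For every $\beta\in(0,1)$ there exist a regular game with discount factor $\beta$, an equilibrium $(\mu_t^*)$ of period six, and numbers $\delta>0$ and $z_-<z_+$ with the following property. If $d(\mu_0,\mu_0^*)<\delta$, then an equilibrium from $\mu_0$ exists, and every equilibrium from $\mu_0$ satisfies
\[
z_t\le z_-\quad\hbox{for }t\equiv0,\qquad z_t\ge z_+\quad\hbox{for }t\not\equiv0 .
\]
In particular, none of these equilibria converges, even weakly.
\end{theorem}

\begin{proof}
Take $\Gamma_\epsilon$ with $\epsilon$ small. Condition (H3) holds because $\gamma/\beta\ge2V-23$, while $R_2(1)Q_0R_1(0)=2r(1)+O(\epsilon)$. Lemma~\ref{lem:adv}-i), applied to the constant sequence $\bar z$, gives $\bar\theta\in(0,1)$. So the game is regular.

Let $I_t=[0,z_-]$ for $t\equiv0$ and $I_t=[z_+,1]$ otherwise. By Lemma~\ref{lem:adv}-iii), every $z\in\prod_tI_t$ enforces the schedule at all dates. Lemma~\ref{lem:fix} gives a periodic equilibrium $(\mu_t^*)$ with $D_0(\mu^*_0)\le L\epsilon$. If $d(\mu_0,\mu_0^*)<\delta$, then $D_0(\mu_0)\le L\epsilon+(m+1)\delta$. For small $\epsilon$ and $\delta$, the same lemma gives an equilibrium from $\mu_0$.

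We may also assume that $L(D_0(\mu_0)+\epsilon)\le\min\{\delta_1,1/(20M)\}$. Consider any equilibrium from $\mu_0$. If it follows the schedule before date $s$, then $D_s(\mu_s)\le\delta_1$ by Lemma~\ref{lem:track}. By Lemma~\ref{lem:force} it follows the schedule at date $s$ as well. So it does so at all dates, and $|z_t-\zeta_t|\le1/(20M)$. This gives $z_t\in I_t$.
\end{proof}

\section{Cycles of Patient Players}\label{sec:patient}

The preceding construction takes $T$ large, so that a player nearly ignores what happens after its next replacement cycle. We now sustain a cycle in a fixed game as $\beta\uparrow1$. All estimates in Sections~\ref{sec:pc} and~\ref{sec:pb} concern a finite model with a parameter $\eta\downarrow0$.

\subsection{The Population Cycle}\label{sec:pc}

Take $\gamma=63$ and the following eleven ordered states.
\[
\begin{array}{c|ccccccccccc}
i&0&1&2&3&4&4'&5&5'&6&6'&\sff\\\hline
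r(i)&0&0&0&1&1&1&1&1&13&13&21\\
g(i)&0&0&0&0&0&0&\eta/20&\eta/20&\eta/20&1/2&1/2
\end{array}
\]
From each of $0,1,2,3,4,4'$, a waiting player has a \emph{breakdown} with probability $\eta$ and moves to $6$. From $4$ it also has a \emph{delay} with probability $\eta$ and moves to $4'$. With the remaining probability it moves along
\[
0\to1\to2\to3\to4\to5\to6\to\sff\to\sff,\qquad 4'\to5'\to6'\to\sff .
\]
Comparing consecutive rows shows that they are stochastically nondecreasing.

The schedule always waits in the states up to $4'$ and resets in $6,6',\sff$. In states $5$ and $5'$ at date $t-1$, it resets if $t\equiv0,1$ and waits otherwise.

Consider a player in state $0$ at date $t$. Apart from events of probability $O(\eta^2)$, its next return to $0$ occurs in one of three ways.
\begin{itemize}
\item[a)] With probability $1-6\eta+O(\eta^2)$ it reaches $5$ at date $t+5$. It returns at phase $t$ if $t\equiv0,1$, and at phase $t+1$ otherwise.
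\item[b)] For each $l=2,\ldots,6$, with probability $\eta+O(\eta^2)$ it breaks down and returns at date $t+l$.
\item[c)] With probability $\eta+O(\eta^2)$ it is delayed and reaches $5'$ at date $t+6$. It returns at phase $t+1$ if $t+1\equiv0,1$, and at phase $t+2$ otherwise.
\end{itemize}
State $0$ at phase $0$ can be reached from everywhere and has a return in six steps. So the schedule is mixing, and \eqref{nu} holds.

Let $n_t=\nu_t(0)$. By a), $n_2,\ldots,n_5$ are $O(\eta)$, and then $n_0+n_1=1+O(\eta)$. The flow into phase $1$ from the other phases is $\eta n_0+O(\eta^2)$. The flow out of it is $5\eta n_1+O(\eta^2)$. Hence
\begin{equation}\label{n}
(n_0,\ldots,n_5)=\big(\tfrac56,\tfrac16,0,0,0,0\big)+O(\eta).
\end{equation}
Furthermore $\nu_t(5)=n_{t+1}+O(\eta)$, the masses $\nu_t(5')$ and $\nu_t(6)$ are $O(\eta)$, and
$\nu_t(6')=\eta n_{t-1}1_{\{t\not\equiv0,1\}}+O(\eta^2)$. Therefore
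\[
\frac{120}{\eta}(\zeta_0,\ldots,\zeta_5)=(1,0,10,0,0,5)+O(\eta).
\]
The peak at phase $2$ is caused by the delayed members of the smaller cohort.

Let $\chi$ be continuous and nondecreasing, with $\chi=0$ on $[0,\frac13]$, $\chi=1$ on $[\frac23,7]$ and $\chi=2$ on $[8,\infty)$. Define $\rho(z)=1+54\eta\,\chi(120z/\eta)$. For small $\eta$,
\[
p_t:=\rho(\zeta_t)=1+54\eta q_t,\qquad (q_0,\ldots,q_5)=(1,0,2,0,0,1).
\]
Let $I_t$ consist of those $z\in[0,1]$ for which $120z/\eta$ lies in the same one of these three intervals as $120\zeta_t/\eta$. It is a neighborhood of $\zeta_t$ in $[0,1]$ on which $\rho=p_t$.

\subsection{Best Response under Average Cost}\label{sec:pb}

By \eqref{mix}, there are a number $\bar c$ and $6$-periodic functions $h_t$, with $h_0(0)=0$, such that
\begin{equation}\label{poisson}
\bar c+h_t(i)=p_tr(i)+\gamma1_{\{i\notin W_t\}}+P_th_{t+1}(i).
\end{equation}
Here $\bar c$ is the average cost of the schedule. By \eqref{n}, $\bar c=(63+3)/6+O(\eta)=11+O(\eta)$.

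\begin{lemma}\label{lem:strict}
For small $\eta$, the number $\gamma+h_{t+1}(0)-Ph_{t+1}(i)$ is positive for $i\in W_t$ and negative for $i\notin W_t$.
\end{lemma}

\begin{proof}
Put $u_t=h_t(0)$ and $u^w_t=13p_t-\bar c+u_{t+1}$. In state $5$ or $5'$ at date $t-1$, the continuation cost is $\gamma+u_t$ after resetting and $\gamma+u_t^w$ after waiting. Let $\hat u_t=u_t$ for $t\equiv0,1$, and $\hat u_t=u_t^w$ otherwise. Also put $B=1+\max_t|u_t|$ and
\[
S_t=q_{t+3}+q_{t+4}+q_{t+5},\qquad (S_0,\ldots,S_5)=(1,2,2,3,2,2).
\]
Sum \eqref{poisson} up to the first return to $0$, using a)--c). This gives
\[
u_t=(1-6\eta)\big(66-6\bar c+54\eta S_t+\hat u_t\big)
+\eta\Big(c_0+\hat u_{t+1}+\sum_{l=2}^6u_{t+l}\Big)+O(\eta^2B).
\]
The constant $c_0$ collects the costs in cases b) and c), evaluated at $p\equiv1$ and $\bar c=11$. It does not depend on $t$.

In particular $u_t-\hat u_t=O(\eta B)$. So we may replace $\hat u$ by $u$ in the terms of order $\eta$, and obtain
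\[
u_t-\hat u_t=\eta(54S_t-6u_t+c_1)+O(\eta^2B),
\]
where $c_1=(66-6\bar c)/\eta+c_0+\sum_{s=0}^5u_s$ is independent of $t$. At $t=0$ the left side and $u_0$ vanish, so $c_1=-54+O(\eta B)$. Thus
\begin{equation}\label{margin}
u_t-\hat u_t=6\eta\,[9(S_t-1)-u_t]+O(\eta^2B).
\end{equation}
At $t=1$ this gives $u_1=9+O(\eta B)$. For $t=2,\ldots,5$, we have $u_t=u_t^w+O(\eta B)=2+u_{t+1}+O(\eta B)$. It follows that $B$ stays bounded and
\[
(u_0,\ldots,u_5)=(0,9,8,6,4,2)+O(\eta).
\]

The advantage of waiting in $5$ or $5'$ at date $t-1$ is $u_t-u_t^w$. It tends to $-11$ for $t=0$ and to $-1$ for $t=1$. By \eqref{margin}, its values for $t=2,3,4,5$ are $6\eta(1,12,5,7)+O(\eta^2)$. These are the required signs.

In a state up to $4'$, the continuation cost of waiting tends to a limit of at most $\gamma+(1-11)+9=62$. That of resetting tends to at least $63$. In $6$, $6'$ or $\sff$, the limiting cost of waiting is at least $\gamma+21-11=73$, and that of resetting is at most $72$.
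\end{proof}

\subsection{Discounted Equilibria}

\begin{theorem}\label{th:patient}
There exist $Q_0,R_1,R_2,\gamma$, a law $\mu^\circ$, and numbers $\beta_0\in(0,1)$, $\delta>0$, $z_*>0$ such that the following holds for every $\beta\in[\beta_0,1)$. The game is regular, and it has an equilibrium of period six with
\begin{equation}\label{osc}
z_t\le z_*\quad\hbox{for }t\equiv1,\qquad z_t\ge24z_*\quad\hbox{for }t\equiv2,\qquad b_t>\tfrac45\quad\hbox{for }t\equiv5 .
\end{equation}
Moreover, from every $\mu_0$ with $d(\mu_0,\mu^\circ)<\delta$ there is an equilibrium satisfying \eqref{osc}.
\end{theorem}

\begin{proof}
Fix a small $\eta$, and then take $\Gamma_\epsilon$ with $\epsilon$ small and $\beta_0$ close to $1$. By Lemmas~\ref{lem:strict} and~\ref{lem:black}, every $z\in\prod_tI_t$ enforces the schedule for all $\beta\in[\beta_0,1)$. Choose $\mu^\circ$ with $D_0(\mu^\circ)=0$. Lemma~\ref{lem:fix} gives the equilibria, with $\delta$ independent of $\beta$. Since $z_t\in I_t$, the first two inequalities hold with $z_*=\eta/360$. At phase $5$ the cell of state $5$ resets, and $\nu_5(5)=\frac56+O(\eta)$. So the third inequality follows from Lemma~\ref{lem:track}.

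It remains to check regularity. Condition (H3) holds since $Q_0R_1(0)=O(\eta+\epsilon)$. If $\bar\theta$ were $1$ or $1^+$, a player starting at $0$ would almost surely never reset. With probability at least $1-10\epsilon$ it would enter the top cell within ten steps. So $(1-\beta)\bar v(0)\ge20R_2(\bar z)$ for $\beta$ close to $1$. On the other hand, resetting every sixth period shows that $(1-\beta)\bar v(0)\le12R_2(\bar z)$, because $R_2\ge1$. This contradiction and (F1) give $\bar\theta\in(0,1)$.
\end{proof}

\section{Convergence under Forecasts}\label{sec:stab}

This section considers an arbitrary regular game. Its general estimates apply, in particular, to the games just constructed.

\subsection{A Global Estimate}

Let $Z(\mu,b)$ be the mean of $\Phi(\mu,b)$. Define the \emph{defect}
\[
\cE(\mu,b)=
\begin{cases}
(Z(\mu,b)-\bar z)^+,& b<\mu((\bar\theta,1]),\\
(\bar z-Z(\mu,b))^+,& b>\mu([\bar\theta,1]),\\
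0,&\hbox{otherwise}.
\end{cases}
\]
It is positive only if the players are laxer than the stationary rule and the mean field comes out too high, or stricter and it comes out too low.

For $y\in[0,1)$, the function $x\mapsto Q_0((y,1]|x)$ is continuous and nondecreasing by (H1), and equals $1$ at $x=1$. So there is a probability measure $\Xi_y$ on $\{-1\}\cup(0,1)$ such that
\[
\Xi_y([-1,x))=Q_0((y,1]|x),\qquad 0\le x\le1 .
\]
This is the Siegmund dual of $Q_0$. Put $G=\int_0^1\Xi_y\,dy$. By Fubini's theorem,
\begin{equation}\label{dual}
H_{\Phi(\mu,b)}(y)=\int(H_\mu-b)^+d\Xi_y,\qquad Z(\mu,b)=\int(H_\mu-b)^+dG .
\end{equation}
Since $G([-1,x))=\int y\,Q_0(dy|x)$, the number $g_0=G(\{-1\})$ is positive, and $G$ charges every nondegenerate subinterval of $[0,1]$. For $b\le b'$, \eqref{dual} gives
\begin{equation}\label{lip}
g_0(b'-b)\le Z(\mu,b)-Z(\mu,b')\le b'-b,\qquad d(\Phi(\mu,b),\Phi(\mu,b'))\le b'-b .
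\end{equation}

\begin{theorem}\label{th:stab}
In a regular game there are $C>0$ and $\omega\in(0,1)$, depending only on $Q_0$ and $\bar\theta$, with the following property. For any laws $(\mu_t)$ and fractions $(b_t)$, put
$\xi_t=\cE(\mu_t,b_t)+d(\mu_{t+1},\Phi(\mu_t,b_t))$. Then
\begin{equation}\label{iss}
d(\mu_t,\bar\mu)\le C\omega^td(\mu_0,\bar\mu)+C\sum_{s<t}\omega^{t-s}\xi_s .
\end{equation}
\end{theorem}

\begin{proof}
If $\cE(\mu_t,b_t)>0$, move $b_t$ toward the interval $[\mu_t((\bar\theta,1]),\mu_t([\bar\theta,1])]$ until it reaches this interval or $Z=\bar z$. By \eqref{lip}, it moves by at most $\cE(\mu_t,b_t)/g_0$. After this replacement all defects vanish, and
$\xi_t':=d(\mu_{t+1},\Phi(\mu_t,b_t))\le\xi_t/g_0$.

Write $\Delta_t=H_{\mu_t}-H_{\bar\mu}$, $d_t=\osc\Delta_t$ and $\bar b=H_{\bar\mu}(\bar\theta)$. For a sign $\sigma=\pm1$, define
\[
c_0=\sup(-\sigma\Delta_0),\qquad a_t=c_t+\sigma(b_t-\bar b),\qquad c_{t+1}=a_t+\xi_t',\qquad f_t=c_t+\sigma\Delta_t .
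\]
Thus $c_t$ keeps track of the cumulative excess of resets. Let
\[
\tilde f_t=a_t+\sigma\big[(H_{\mu_t}-b_t)^+-(H_{\bar\mu}-\bar b)^+\big].
\]
Outside $[0,1)$ we have $f_{t+1}=c_{t+1}\ge a_t$. For $y\in[0,1)$, \eqref{dual} and $\bar\mu=\Phi(\bar\mu,\bar b)$ give
\begin{equation}\label{prop}
f_{t+1}(y)\ge\int\tilde f_t\,d\Xi_y .
\end{equation}
Put $I=[\bar\theta/2,\bar\theta]$. Whenever $f_t\ge0$, Lemma~\ref{lem:step} gives
\begin{equation}\label{three}
a_t\ge\kappa\inf_If_t,\qquad \tilde f_t(-1)=c_t,\qquad \tilde f_t(x)\ge\min\{a_t,f_t(x\wedge\bar\theta)\},
\end{equation}
where $\kappa\in(0,1)$ depends only on $Q_0$ and $\bar\theta$. Since $f_0\ge0$, induction shows that all $f_t$ and $\tilde f_t$ are nonnegative.

Let $\pi=\min\{Q_0((\bar\theta,1]|0),\,Q_0([0,\bar\theta/2]|0)\}>0$. Then $\Xi_y(\{-1\})\ge\pi$ for $y\le\bar\theta$, and $\Xi_y((0,1))\ge\pi$ for $y\ge\bar\theta/2$. Four applications of \eqref{prop}--\eqref{three} give, in turn:
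\begin{itemize}
\item[1)] $f_1\ge\pi c_0$ on $[0,\bar\theta]$.
\item[2)] $c_2\ge a_1\ge\kappa\pi c_0$, and $\tilde f_1\ge\kappa\pi c_0$ on $[0,1]$. So $f_2\ge\kappa\pi^2c_0$ on $I$.
\item[3)] $c_3\ge a_2\ge\kappa^2\pi^2c_0$, and $f_3\ge\pi c_2$ on $[0,\bar\theta]$. So $f_3\ge\kappa^2\pi^2c_0$ on $(-\infty,\bar\theta]$.
\item[4)] $a_3$ and $\tilde f_3$ are at least $\kappa^3\pi^2c_0$. So $f_4\ge\kappa^3\pi^2c_0$ on $\mathbb R$.
\end{itemize}

Indicate the two signs by superscripts. We have $c_t^++c_t^-=d_0+2\sum_{s<t}\xi_s'$ and
\[
d_t=c_t^++c_t^--\inf f_t^+-\inf f_t^- .
\]
Consequently
\[
d_t\le d_0+2\sum_{s<t}\xi'_s,\qquad d_4\le(1-\kappa^3\pi^2)d_0+2\sum_{s<4}\xi_s' .
\]
The same bounds hold from any starting date. Iterating them proves \eqref{iss} with $\omega^4=1-\kappa^3\pi^2$.
\end{proof}

\subsection{Forecasts and Temporary Equilibria}

Let $A^z$ be the advantage \eqref{adv} for the constant mean field $z$. The players \emph{act on the forecast} $\hat z_t\in[0,1]$ if at date $t$ they wait where $A^{\hat z_t}>0$ and reset where $A^{\hat z_t}<0$. In other words, they treat the forecast as permanent. A \emph{temporary equilibrium} at $\mu_t$ is such a play for which $\hat z_t=Z(\mu_t,b_t)$.

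A temporary equilibrium exists at every law $\mu$. Indeed $A^z(x)$ is jointly continuous, so the correspondence
\[
z\mapsto\{Z(\mu,b):\ \mu(A^z<0)\le b\le\mu(A^z\le0)\}
\]
has a closed graph and nonempty interval values. Kakutani's theorem applies.

\begin{corollary}\label{cor:fore}
Suppose the players in a regular game act on arbitrary common forecasts $(\hat z_t)$. Then, with the constants of Theorem~\ref{th:stab},
\[
d(\mu_t,\bar\mu)\le C\omega^td(\mu_0,\bar\mu)+C\sum_{s<t}\omega^{t-s}|\hat z_s-z_{s+1}| .
\]
A term of the sum can be omitted unless $\bar z$ lies strictly between $\hat z_s$ and $z_{s+1}$. In particular, every path of temporary equilibria converges geometrically to $\bar\mu$, from every initial law.
\end{corollary}

\begin{proof}
By (F1), $\hat z_s\ge\bar z$ implies $b_s\ge\mu_s((\bar\theta,1])$, and $\hat z_s\le\bar z$ implies $b_s\le\mu_s([\bar\theta,1])$. So the defect is positive only if $\bar z$ lies strictly between $\hat z_s$ and $Z(\mu_s,b_s)$. Hence
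\begin{equation}\label{def}
\cE(\mu_s,b_s)\le|\hat z_s-Z(\mu_s,b_s)| .
\end{equation}
Apply Theorem~\ref{th:stab} with $\mu_{s+1}=\Phi(\mu_s,b_s)$.
\end{proof}

Next consider $N$ players with arbitrary initial states, empirical law $\mu_t^N$ and average state $x_t^{(N)}$. The common forecast may depend on the whole history.

\begin{corollary}\label{cor:N}
Suppose the $N$ players in a regular game act on forecasts $(\hat z_t)$. There is $C'$, depending only on $Q_0$ and $\bar\theta$, such that for all $N$ and $t$,
\[
E\,d(\mu^N_t,\bar\mu)\le C'\Big(\omega^t+N^{-1/2}+\sum_{s<t}\omega^{t-s}E|\hat z_s-x^{(N)}_{s+1}|\Big).
\]
If at each date they play a temporary equilibrium at $\mu_t^N$, with the reset fraction rounded to a nearest multiple of $1/N$, then $E\,d(\mu^N_t,\bar\mu)\le C'(\omega^t+N^{-1/2})$.
\end{corollary}

\begin{proof}
Given the history and the current actions, the next states are independent, and their average law is $\Phi(\mu_t^N,b_t)$. Let $\Sigma_k$ be a simple random walk. Symmetrizing, ordering the sample points and using Doob's inequality, we obtain
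\[
E\,d(\mu^N_{t+1},\Phi(\mu^N_t,b_t))\le\frac4N\,E\max_{k\le N}|\Sigma_k|\le\frac8{\sqrt N}.
\]
By \eqref{def}, the defect is at most $|\hat z_t-x_{t+1}^{(N)}|+d(\mu^N_{t+1},\Phi(\mu^N_t,b_t))$. Take expectations in \eqref{iss}.

For the last statement, the endpoints of the interval of optimal reset fractions are multiples of $1/N$. So rounding stays in this interval. By \eqref{lip} and \eqref{def}, the defect is then at most $1/N$.
\end{proof}

\subsection{Impatient Players}

Theorem~\ref{th:stab} also gives convergence of all equilibria when the discount factor is small relative to the other data. The size of the slope of $R_2$ plays no role.

\begin{corollary}\label{cor:imp}
Fix $Q_0$, $R_1$, $\theta\in(0,1)$ and $K_0\ge1$. There is $\beta_1>0$ with the following property. Consider any regular game with these $Q_0$ and $R_1$, with $\beta\le\beta_1$ and $\bar\theta=\theta$, in which for some $\ell>0$,
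\[
\ell|z-\bar z|\le|R_2(z)-R_2(\bar z)|\le K_0\ell|z-\bar z|,\qquad 0\le z\le1 .
\]
Then every equilibrium converges geometrically to $\bar\mu$ in the distance $d$.
\end{corollary}

\begin{proof}
Put $e_t=R_2(z_t)-R_2(\bar z)$ and $c=Q_0R_1(\theta)-R_1(0)>0$. By \eqref{dp},
\[
\sup|v_{t+1}-\bar v-e_{t+1}R_1|\le\beta\sup|v_{t+2}-\bar v|\le R_1(1)\sum_{k\ge1}\beta^k|e_{t+1+k}| .
\]
Since $A^{\bar z}(\theta)=0$, it follows that
\[
|A_t(\theta)/\beta+c\,e_{t+1}|\le2R_1(1)\sum_{k\ge1}\beta^k|e_{t+1+k}| .
\]
If $\cE(\mu_t,b_t)>0$, then $A_t(\theta)$ and $e_{t+1}$ have the same sign, so the right side bounds $c|e_{t+1}|$. With $d_t^*=\sup_{s\ge t}d(\mu_s,\bar\mu)$, we get
\[
\cE(\mu_t,b_t)\le\tau d_t^*,\qquad \tau=\frac{2K_0R_1(1)\beta}{c(1-\beta)} .
\]
Theorem~\ref{th:stab}, started at date $t$, gives $d^*_{t+n}\le[C\omega^n+C\tau/(1-\omega)]\,d^*_t$. The bracket is at most $1/2$ for large $n$ and small $\beta_1$.
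\end{proof}

\section{Conclusion}\label{sec:con}

In binary mean field games, positive externalities give a unique stationary equilibrium, but they do not ensure that forward-looking players reach it. At each discount factor there is a regular game in which every equilibrium from an open set of initial laws oscillates. In one fixed game, cycles persist as the discount factor tends to one. By contrast, in every regular game the stationary equilibrium is globally attracting for players who treat an accurate common forecast of the next mean field as permanent.

Our examples do not decide whether cycles can occur for $R_1(x)=x$, where Lasry--Lions monotonicity holds, or for the multiplicative kernels of \cite{HM17}. It would also be of interest to know whether a single game can have the property in Theorem~\ref{th:all} for all discount factors close to one.

\section*{Appendix A: Equilibria Following a Schedule}
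\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

Fix a finite model with a mixing schedule satisfying \eqref{nu}.

\begin{lemma}\label{lem:track}
There is $L\ge1$, independent of $\epsilon$, such that if a policy in $\Gamma_\epsilon$ follows the schedule before date $t$, then the law $\mu_t$ and its mean $z_t$ satisfy
\[
D_t(\mu_t)+|z_t-\zeta_t|\le L(\lambda^tD_0(\mu_0)+\epsilon).
\]
\end{lemma}

\begin{proof}
Let $o_s$ be the mass of $\mu_s$ outside the cells. Then $o_s\le D_s(\mu_s)$ for all $s$, and $o_s\le\epsilon$ for $s\ge1$. Let $\tilde\nu_s$ be the probability vector obtained from $(\mu_s(C_i))_i$ by adding $o_s$ to the coordinate $0$. For $s<t$, a player in $C_i$ moves to $C_j$ with probability at least $(1-\epsilon)P_s(i,j)$. So
\[
|\tilde\nu_{s+1}-\tilde\nu_sP_s|_1\le2(\epsilon+o_s).
\]
Telescoping and using \eqref{mix} gives the bound for $|\tilde\nu_t-\nu_t|_1$, and hence for $D_t(\mu_t)$. Since $\nu_t(m)=0$, we also have $|z_t-\zeta_t|\le2D_t(\mu_t)+2m\epsilon$.
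\end{proof}

\begin{lemma}\label{lem:fix}
Let $(I_t)$ be a $6$-periodic sequence of closed intervals, with $I_t$ a neighborhood of $\zeta_t$ in $[0,1]$. There is $\delta_2>0$, independent of $\beta$, such that the following holds for $\epsilon\le\delta_2$. If every $z\in\prod_tI_t$ enforces the schedule at all dates, then $\Gamma_\epsilon$ has

i) an equilibrium with $z_t\in I_t$ for all $t$, from every $\mu_0$ with $D_0(\mu_0)\le\delta_2$;

ii) a $6$-periodic equilibrium with $z_t\in I_t$ and $D_t(\mu_t)\le L\epsilon$ for all $t$.
\end{lemma}

\begin{proof}
For $z\in\prod_tI_t$, the function $A_t$ has a unique zero $\theta_t\in(0,1)$. By discounting, $A_t$ and hence $\theta_t$ are continuous in $z$ for the product topology. Under such thresholds, a law with no atoms in $(0,1]$ is mapped to another such law. This map is continuous in total variation, jointly in the law and the threshold.

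i) Let $J$ be the compact interval of reset fractions which follow the schedule at $\mu_0$. Given $(z,b)\in\prod_tI_t\times J$, put $\mu_1=\Phi(\mu_0,b)$ and use the thresholds $\theta_t$ for $t\ge1$. The law $\mu_1$ has no atoms in $(0,1]$ and is continuous in $b$ in total variation. So the resulting sequence $z'$ of means is continuous in $(z,b)$. By Lemma~\ref{lem:track}, it belongs to $\prod_tI_t$ if $\delta_2$ is small. The correspondence
\[
(z,b)\mapsto\{z'\}\times[\mu_0(A_0<0),\mu_0(A_0\le0)]
\]
maps the compact convex set $\prod_tI_t\times J$ into itself. It has a closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem it has a fixed point, which is an equilibrium.

ii) For $6$-periodic $z$, the thresholds are $6$-periodic. Fix a large multiple $n$ of $6$. By Lemma~\ref{lem:track}, from any initial state the probability of being at the point $0$ at date $n$ is at least
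\[
\nu_0(0)-L(2\lambda^n+\epsilon)-\epsilon\ge\nu_0(0)/2,
\]
provided $\delta_2$ is small. This Doeblin bound is uniform in $z$. Hence the laws started from $\delta_0$ converge in total variation, uniformly in $z$, to a $6$-periodic family. This family is continuous in $z$ and satisfies $D_t(\mu_t)+|\int x\,d\mu_t-\zeta_t|\le L\epsilon$. Its means define a continuous map of $I_0\times\cdots\times I_5$ into itself. Brouwer's theorem completes the proof.
\end{proof}

\section*{Appendix B: Best Responses for Discount Factors Near One}
\setcounter{lemma}{0}\renewcommand{\thelemma}{B.\arabic{lemma}}

Fix a finite model with a mixing schedule. Suppose $\rho=p_t$ on $I_t$, where $(p_t)$ is $6$-periodic, and let $(h_t)$ solve \eqref{poisson}.

\begin{lemma}\label{lem:black}
Suppose $\gamma+h_{t+1}(0)-Ph_{t+1}(i)$ is positive for $i\in W_t$ and negative otherwise. If $\epsilon'=\epsilon+1-\beta$ is small, then every $z\in\prod_tI_t$ enforces the schedule in $\Gamma_\epsilon$ at all dates.
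\end{lemma}

\begin{proof}
Let $\varsigma>0$ be the least absolute value of these advantages. By hypothesis,
\[
\bar c+h_t=p_tr+\min\{Ph_{t+1},\gamma+h_{t+1}(0)\}.
\]
For $i<m$, the rows $i,\ldots,m$ of $P$ are carried by $\{i+1,\ldots,m\}$. So if all the $h_t$ are nondecreasing on $\{i+1,\ldots,m\}$, they are nondecreasing on $\{i,\ldots,m\}$. By downward induction they are nondecreasing everywhere.

Fix a horizon $n$. Let $w_n$ equal $h_n(i)$ on $C_i$ and be linear across the gaps. Define $w_t$, $t<n$, by the recursion \eqref{dp}. As $n\to\infty$, $w_t$ converges uniformly to $v_t$. Each $w_t$ is nondecreasing, and
\[
0\le w_t-\beta w_{t+1}(0)\le R_1(1)R_2(1)+\gamma .
\]
So $\osc w_t$ is bounded independently of $n,t,z,\beta,\epsilon$. The constants below have the same uniformity.

On the union of the cells define $e_t(x)=w_t(x)-h_t(i)$ for $x\in C_i$. Let $\bar e_t(0)=e_t(0)$, and for $j\ge1$ let $\bar e_t(j)$ be the average of $e_t$ over $C_j$. We show by backward induction that $\osc e_t\le\varsigma/2$. This holds at date $n$, where $e_n=0$.

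Suppose it holds at dates $t+1,\ldots,n$, and let $t\le s<n$. On $C_i$, the advantage computed from $w_{s+1}$ differs from $\gamma+h_{s+1}(0)-Ph_{s+1}(i)$ by at most $\varsigma/2+O(\epsilon')\le3\varsigma/4$. So it has the sign prescribed by the schedule, with margin $\varsigma/4$. Subtracting \eqref{poisson} from the recursion gives
\[
e_s(x)=P_s\bar e_{s+1}(i)+\mathrm{const}_s+O(\epsilon'),\qquad x\in C_i .
\]
The same relation holds for $\bar e_s(i)$. Iterating it and using \eqref{mix}, we get $\osc e_t=O(\epsilon')$. This is at most $\varsigma/2$ for small $\epsilon'$, which closes the induction. The margin $\varsigma/4$ persists as $n\to\infty$.
\end{proof}

\section*{Appendix C: A One-Step Comparison}
\setcounter{lemma}{0}\renewcommand{\thelemma}{C.\arabic{lemma}}

Consider a regular game, and write $\bar H=H_{\bar\mu}$. By (F2), $\bar\mu$ is determined by $Q_0$ and $\bar\theta$. It has no atoms in $(0,1]$, since the waiting states have transition densities. So its reset fraction is $\bar b=\bar H(\bar\theta)$. This is positive, because $(\bar\theta,1]$ is reached with positive probability from every waiting state. Finally $\bar\mu\ge\bar b\,Q_0(\cdot|0)$, so $\bar\mu$ charges every nondegenerate subinterval of $[0,1]$. Define
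\[
I=[\bar\theta/2,\bar\theta],\qquad J=[\bar\theta/2,3\bar\theta/4],\qquad p=\bar H(3\bar\theta/4)-\bar b>0,\qquad \kappa=pG(J)/4>0 .
\]

\begin{lemma}\label{lem:step}
Suppose $\cE(\mu,b)=0$. Let $\sigma=\pm1$ and $c\in\mathbb R$ be such that $f=c+\sigma(H_\mu-\bar H)\ge0$ on $\mathbb R$. Put
\[
a=c+\sigma(b-\bar b),\qquad \tilde f=a+\sigma\big[(H_\mu-b)^+-(\bar H-\bar b)^+\big].
\]
Then

i) $\tilde f(-1)=c$, and $\tilde f(x)\ge\min\{a,f(x\wedge\bar\theta)\}$ for all $x$;

ii) $a\ge\kappa\inf_If$.
\end{lemma}

\begin{proof}
Let $\alpha(x)\in[0,1]$ be the difference quotient of $u\mapsto u^+$ between $H_\mu(x)-b$ and $\bar H(x)-\bar b$. Set $\alpha(x)=1$ if these numbers coincide. Then
\[
\tilde f-a=\alpha\,(f-a).
\]
We have $\alpha(-1)=1$. On $J$ we have $\bar H-\bar b\ge p$ and $H_\mu-b\ge-1$, so $\alpha\ge p/(1+p)\ge p/2$ there.

i) The identity gives $\tilde f(-1)=f(-1)=c$ and $\tilde f\ge\min\{a,f\}$. For $x\ge\bar\theta$, we have $\tilde f(x)=a+\sigma(H_\mu(x)-b)^+$, which lies between $a$ and $\tilde f(\bar\theta)$.

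ii) Put $s=\inf_If$ and $Z=Z(\mu,b)$. Suppose first that $\sigma(Z-\bar z)>0$. If $\sigma=1$, the vanishing defect gives $b\ge H_\mu(\bar\theta)$, so $a\ge f(\bar\theta)\ge s$. If $\sigma=-1$, it gives $b\le H_\mu(\bar\theta-)$, so $a\ge f(\bar\theta-)\ge s$.

In the remaining case, \eqref{dual} gives
\[
\int\alpha\,(f-a)\,dG=\sigma(Z-\bar z)\le0 .
\]
If $a<0$, the integrand would be nonnegative everywhere and positive at the atom $-1$, which is impossible. So $a\ge0$, and the integrand is at least $-a$. If $a\ge s$ there is nothing more to prove. Otherwise
\[
0\ge\frac p2\,G(J)(s-a)-a=2\kappa(s-a)-a .
\]
Hence $a\ge2\kappa s/(1+2\kappa)\ge\kappa s$.
\end{proof}

\end{document}
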